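\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Jc}{\widehat{\mathcal{J}}}
\newcommand{\Jd}{\mathfrak{J}}
\newcommand{\st}{\mathfrak{s}}

\title{Computable goal-oriented error representations for neural ODEs: nonsmooth activations and degenerate stationary points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the gap between the training objective of a neural ODE and that of the residual network obtained from it by explicit Euler steps of size at most $h$. The dual-weighted residual formula of Hinterm\"uller, Hinze and Korolev expresses this gap through the unknown continuous solution, and it needs three derivatives of the activation. We show that the gap equals a sum of products of discrete state and adjoint increments, up to a remainder of higher order. For minimizers the remainder is $o(h)$, without any uniqueness or second-order condition. This holds for all Lipschitz $C^1$ activations and, on regular grids, for ReLU under a constraint qualification that allows sliding along the kink. For analytic data the remainder is $O((h+\st)^{1+\gamma})$ at arbitrary iterates with gradient norm $\st$, and no $\gamma>0$ works for all data. Finally, we prove convergence of the objective under adaptive layer insertion, with an explicit asymptotic constant when the controls converge.
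\end{abstract}

\section{Introduction}

A residual network can be read as a time discretization of a neural differential equation \cite{chen,haber}. Its training then approximates the optimal control problem
\begin{equation}\label{ocp}
\begin{aligned}
&\inf\ l(x(T))+\mathcal R(\theta),\qquad \mathcal R(\theta):=\tfrac{\lambda}{2}\|\theta\|_{H^1(0,T)}^2,\\
&\text{subject to}\quad \dot x^i=\sigma(Wx^i+b),\quad x^i(0)=x^i_{\rm in},\quad i=1,\dots,m,
\end{aligned}
\end{equation}
where $\lambda>0$ and the control $\theta$ collects the time-dependent weights $W$ and biases $b$. Let $\Jc$ be the reduced objective of \eqref{ocp}. Let $\Jd_\tau$ be that of a network with $K$ layers and step sizes $h_k$, and put $h=\max_kh_k$. To decide whether and where to add layers, one needs to know how far $\Jd_\tau$ at the trained control $\theta_\tau$ is from $\Jc$ at a continuous solution $\theta^\star$.

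Hinterm\"uller, Hinze and Korolev \cite[Proposition 6]{hhk} address this question with the dual-weighted residual method \cite{br,kl}. They write the gap as three residuals, weighted by the errors in state, control and adjoint, plus a remainder that is cubic in these errors. The weights are unknown, and the remainder is not estimated in terms of the grid. The result also assumes $\sigma'''\in L^\infty$ and an exact stationary point of the Galerkin system, whereas the implemented network uses midpoint quadrature and is trained to a tolerance.

For the implemented network we prove the representation
\begin{equation}\label{rep}
\Jc(\theta^\star)-\Jd_\tau(\theta_\tau)=E_\tau+R_\tau,\qquad
E_\tau:=\sum_{k=1}^KE_k,\quad E_k:=-\tfrac12\big(x^k_\tau-x^{k-1}_\tau,\;p^k_\tau-p^{k-1}_\tau\big).
\end{equation}
Here $x^k_\tau$ and $p^k_\tau$ are the discrete states and adjoints, so $E_\tau$ contains no unknown quantity. With $\st_\tau$ denoting the norm of the discrete gradient, the remainder obeys the following bounds.
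\begin{itemize}
\item For minimizers and $\sigma,l\in C^1$ we have $R_\tau=o(h)$ on arbitrary grids. The minimizers may be degenerate and need not be unique.
\item For activations with kinks, such as ReLU, the same holds if the pre-activations spend zero time at the kinks. If they slide along a kink, it holds on regular grids whenever the adjoint state is unique.
\item For analytic $\sigma$ and $l$, such as $\tanh$ with cross-entropy, $|R_\tau|\le C(h+\st_\tau)^{1+\gamma}$ at all bounded approximate stationary points, including degenerate saddles. A condition on the discrete Hessian gives $\gamma=1$.
\end{itemize}

The closest earlier result is due to Karlsson, Larsson, Sandberg, Szepessy and Tempone \cite[Theorem 2.4]{klsst}, and the form of the leading term $E_\tau$ is theirs. They treat the optimal value of a general control problem under symplectic Euler discretization and obtain a remainder $O(h^2)$. They assume a $C^2$ Hamiltonian, a value function that is $C^3$ near the optimal path, and first-order convergence of the discrete adjoint. They leave the justification below $C^2$ regularity as an open problem. The recent solver \cite{ksous} uses their density after smoothing and validates it empirically. For the problem class \eqref{ocp} we dispense with all three assumptions, and we show that $O(h^2)$ is then false. Krishnanunni, Scott and Bui-Thanh \cite{ksb} give a dual-weighted formula for the control discretization alone, with the ODE solved exactly; it also contains the continuous solution and a remainder. Convergence of $H^1$-regularized minimizers in the deep limit goes back to \cite{tvg}.

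Section~\ref{s:ode} introduces a neural ODE with shifted pre-activations, and Section~\ref{s:stat} studies stationarity for nonsmooth activations. In Section~\ref{s:disc} we show that the residual network is exactly such a shifted ODE. Section~\ref{s:err} contains the main results, Propositions~\ref{p:main} and~\ref{p:rate}. They are applied to layer insertion in Section~\ref{s:alg}. Section~\ref{s:ex} shows that the remainder has no universal order beyond $o(h)$. Open questions are collected at the end.

\section{Neural ODEs and their optimal control}\label{s:ode}

Let $I=(0,T)$ and $\theta=(\operatorname{vec}W,b)\in\U:=H^1(I;\R^{d^2+d})$. For a batch $x=(x^1,\dots,x^m)\in\R^{md}$ we put
\[
A(x)\theta:=(Wx^i+b)_{i=1}^m ,
\]
which is linear in $\theta$. The matrices $W$ and $W^\top$ act on batches block by block, $\sigma$ acts componentwise, and $\odot$ is the componentwise product. We write $|\cdot|$ and $(\cdot,\cdot)$ for the Euclidean norm and product, and $\|\cdot\|_q$ for the norm of $L^q(I)$. The norm and product of $\U$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$; gradients and Hessians refer to this product. Constants $C,c>0$ may depend on the data and on bounds for the controls, but never on the grid.

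Throughout, we assume the following.
\begin{quote}
The activation $\sigma:\R\to\R$ is globally Lipschitz, and it is $C^1$ outside a finite, possibly empty, set $N$ of kinks. The loss $l:\R^{md}\to[0,\infty)$ is $C^1$.
\end{quote}
The Clarke subdifferential $\partial\sigma(y)$ is the interval between the lower and upper limits of $\sigma'$ at $y$. For a vector $y$ it is the product of these intervals.

Set $\sigma_\varepsilon(y):=\frac12\int_{-1}^1\sigma(y+\varepsilon a)\,da$ for $\varepsilon\ge0$. For $\varepsilon>0$ this is a $C^1$ function, and $\sigma_\varepsilon'(y)$ is the mean of $\sigma'$ over $[y-\varepsilon,y+\varepsilon]$. Given a shift $u\in L^\infty(I;\R^{md})$, consider
\begin{equation}\label{shift}
\dot x=\sigma_\varepsilon(z),\qquad z=A(x)\theta+u,\qquad x(0)=x_{\rm in},
\end{equation}
and define $\Phi_\varepsilon(\theta,u):=l(x(T))+\mathcal R(\theta)$. In particular, $\Jc=\Phi_0(\cdot,0)$.

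\begin{proposition}\label{p:stab}
Let $(\theta,u,\varepsilon)$ range over a bounded subset of $\U\times L^\infty\times[0,\infty)$.
\begin{enumerate}
\item Problem \eqref{shift} has a unique solution, which is bounded in $W^{1,\infty}$. Two such solutions satisfy
\begin{equation}\label{lip}
\|x-\tilde x\|_\infty\le C\big(\|\theta-\tilde\theta\|_2+\|u-\tilde u\|_2+|\varepsilon-\tilde\varepsilon|\big).
\end{equation}
\item If $\sigma_\varepsilon\in C^1$, then $\Phi_\varepsilon$ is $C^1$ on $\U\times L^\infty$, and
\begin{equation}\label{der}
\Phi_\varepsilon'(\theta,u)(\varphi,v)=\lambda\langle\theta,\varphi\rangle+\int_I(\zeta,A(x)\varphi+v)\,dt .
\end{equation}
The multiplier is $\zeta=\sigma_\varepsilon'(z)\odot p$, where $-\dot p=W^\top\zeta$ and $p(T)=l'(x(T))$. The adjoint $p$ is bounded in $W^{1,\infty}$, uniformly in $\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $L_\sigma$ is a Lipschitz constant of $\sigma$, then it is one of every $\sigma_\varepsilon$, and $|\sigma_\varepsilon-\sigma_{\tilde\varepsilon}|\le L_\sigma|\varepsilon-\tilde\varepsilon|$. Since $\U\hookrightarrow C([0,T])$, Carath\'eodory's theorem and Gr\"onwall's inequality give the first claim and the bound on $p$. Differentiability follows from the implicit function theorem for the integrated form of \eqref{shift}. The linearized state solves $\dot y=\sigma'_\varepsilon(z)\odot(Wy+A(x)\varphi+v)$ with $y(0)=0$. Hence $\frac{d}{dt}(p,y)=(\zeta,A(x)\varphi+v)$, and integration yields \eqref{der}.
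\end{proof}

By \eqref{lip} and the compact embedding $\U\hookrightarrow L^2$, the coercive functional $\Phi_\varepsilon(\cdot,u)$ is weakly sequentially lower semicontinuous. It therefore attains its minimum on $\U$ and on every closed ball.

\section{Stationarity conditions}\label{s:stat}

Fix $\theta\in\U$, with unshifted state $x$ and pre-activation $z=A(x)\theta$. Let $\mathcal P(\theta)$ be the set of all $p\in W^{1,\infty}$ for which some measurable $s$ with $s(t)\in\partial\sigma(z(t))$ a.e.\ satisfies
\begin{equation}\label{kkt}
\begin{gathered}
\zeta=s\odot p,\qquad -\dot p=W^\top\zeta,\qquad p(T)=l'(x(T)),\\
\lambda\langle\theta,\varphi\rangle+\int_I(\zeta,A(x)\varphi)\,dt=0\qquad\text{for all }\varphi\in\U .
\end{gathered}
\end{equation}
Systems of this kind arise as limits of smoothed problems; cf.\ \cite{barbu,ccmw}. We call $\theta$ \emph{stationary} if $\mathcal P(\theta)\neq\emptyset$. For $\sigma\in C^1$ this means $\nabla\Jc(\theta)=0$. Each $p\in\mathcal P(\theta)$ defines an \emph{error density}
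\[
\rho[p]:=-\tfrac12(\dot x,\dot p)=\tfrac12(\zeta,W\dot x).
\]
We say that $\theta$ \emph{slides} if the set $\{t:z^i_j(t)\in N\}$ has positive measure for some sample $i$ and neuron $j$.

A sequence $(\xi_\nu)\subset L^\infty$ is called a sequence of \emph{approximate multipliers} for $\theta$ if there are bounded sequences $(p_\nu)\subset W^{1,\infty}$ and $(s_\nu)\subset L^\infty$ with
\begin{equation}\label{approx}
\begin{gathered}
\operatorname{dist}\big(s_\nu(t),\partial\sigma(z(t))\big)\to0\ \text{ a.e.},\qquad \|\xi_\nu-s_\nu\odot p_\nu\|_\infty\to0,\\
\|\dot p_\nu+W^\top\xi_\nu\|_\infty\to0,\qquad p_\nu(T)\to l'(x(T)),\\
\lambda\langle\theta,\varphi\rangle+\int_I(\xi_\nu,A(x)\varphi)\,dt\to0\qquad\text{for all }\varphi\in\U .
\end{gathered}
\end{equation}

\begin{proposition}\label{p:close}
Let $(\xi_\nu)$ be approximate multipliers for $\theta$. Along a subsequence, $p_\nu\to p$ uniformly and $\xi_\nu\to\zeta$ weakly$^*$ in $L^\infty$, where $(p,\zeta)$ solves \eqref{kkt}. Moreover, $(\xi_\nu-\zeta,\dot z)\to0$ in $L^1$. If $\theta$ does not slide, then $\xi_\nu\to\zeta$ in $L^1$.
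\end{proposition}

\begin{proof}
Extract a subsequence with $p_\nu\to p$ uniformly, and with $\dot p_\nu\to\dot p$ and $s_\nu\to s$ weakly$^*$. The measurable selections of $\partial\sigma(z)$ form a closed convex subset of $L^2$. The distance of $s_\nu$ to this set tends to zero by dominated convergence, so $s$ belongs to it. Passing to the limit in \eqref{approx} gives \eqref{kkt}.

On $\{z^i_j\notin N\}$ the subdifferential is a singleton, so $(\xi_\nu)^i_j\to\zeta^i_j$ a.e.\ there. On $\{z^i_j\in N\}$ we have $\dot z^i_j=0$ a.e., because $z\in H^1$. The last two claims now follow by dominated convergence.
\end{proof}

Sliding leaves the slope $s$ undetermined by $z$. The gradient equation can nevertheless determine $p$. Let $w_j$ be the $j$-th row of $W$, and let $S_j(t):=\{i:z^i_j(t)\in N\}$.

\begin{proposition}[Constraint qualification]\label{p:cq}
Suppose there is $c>0$ such that, for a.e.\ $t$ and every $j$ with $w_j(t)\ne0$,
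\begin{equation}\label{cq}
\Big|\sum_{i\in S_j(t)}\alpha_i\begin{pmatrix}x^i(t)\\1\end{pmatrix}\Big|\ge c\,|\alpha|\qquad\text{for all }\alpha\in\R^{S_j(t)} .
\end{equation}
Then $\mathcal P(\theta)$ has at most one element. Condition \eqref{cq} holds if $\theta$ does not slide. It also holds if the inputs $x^i_{\rm in}$ are distinct and the sets $S_j(t)$ in question have at most two elements.
\end{proposition}

\begin{proof}
Let $q$ and $\chi$ be the differences of the $p$- and $\zeta$-components of two solutions of \eqref{kkt}. The gradient equation gives $\sum_i\chi^i_j\binom{x^i}{1}=0$ a.e., for each $j$. For $i\notin S_j(t)$ we have $\chi^i_j=\sigma'(z^i_j)q^i_j$. Thus \eqref{cq} implies $|\chi^i_j|\le C|q|$ for all $i$, whenever $w_j(t)\neq0$. From $-\dot q^i=\sum_j\chi^i_jw_j^\top$ we get $|\dot q|\le C|q|$. Since $q(T)=0$, it follows that $q=0$.

Without sliding, $S_j(t)$ is empty for a.e.\ $t$. Trajectories with distinct inputs never meet, so they keep a positive distance on $[0,T]$. This gives \eqref{cq} for sets of at most two samples.
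\end{proof}

In particular, \eqref{cq} places no restriction on neurons with zero weights. For ReLU with $d=1$ and distinct inputs, it holds for every control.

\section{The residual network as a shifted neural ODE}\label{s:disc}

Let $0=t_0<\dots<t_K=T$, and let $I_k=(t_{k-1},t_k)$ have length $h_k$ and midpoint $t_{k-1/2}$. On $I_k$ we set
\[
h_\tau(t):=h_k,\qquad r_\tau(t):=t-t_{k-1/2}.
\]
Let $\U_\tau\subset\U$ consist of the continuous piecewise linear controls, and let $\Pi_\tau$ be nodal interpolation. The derivative of $\Pi_\tau\varphi$ is the piecewise mean of $\dot\varphi$. Hence
\begin{equation}\label{interp}
\|(\Pi_\tau\varphi)'\|_2\le\|\dot\varphi\|_2,\qquad
\|\varphi-\Pi_\tau\varphi\|_2\le h\|(\varphi-\Pi_\tau\varphi)'\|_2\le h\|\varphi\|,
\end{equation}
and $\langle v,\varphi-\Pi_\tau\varphi\rangle$ reduces to the $L^2$ product for $v\in\U_\tau$. The operators $\Pi_\tau$ are uniformly bounded on $\U$ and converge strongly to the identity as $h\to0$.

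We use the fully discrete scheme of \cite[Section 5]{hhk}, with a choice of slopes $s^k_\tau\in\partial\sigma(z^k_\tau)$ at kinks. For $\theta_\tau\in\U_\tau$ with weight matrix $W_\tau$, it reads
\begin{equation}\label{scheme}
\begin{aligned}
z^k_\tau&=A(x^{k-1}_\tau)\theta_\tau(t_{k-1/2}), & x^k_\tau&=x^{k-1}_\tau+h_k\sigma(z^k_\tau), & x^0_\tau&=x_{\rm in},\\
\zeta^k_\tau&=s^k_\tau\odot p^k_\tau, & p^{k-1}_\tau&=p^k_\tau+h_kW_\tau(t_{k-1/2})^\top\zeta^k_\tau, & p^K_\tau&=l'(x^K_\tau).
\end{aligned}
\end{equation}
The discrete objective is $\Jd_\tau(\theta_\tau):=l(x^K_\tau)+\mathcal R(\theta_\tau)$. The stationarity measure is $\st_\tau:=\|g_\tau\|$, where $g_\tau\in\U_\tau$ solves
\begin{equation}\label{dgrad}
\langle g_\tau,\varphi\rangle=\lambda\langle\theta_\tau,\varphi\rangle+\sum_{k=1}^K\int_{I_k}\big(\zeta^k_\tau,A(x^{k-1}_\tau)\varphi\big)\,dt\qquad\text{for all }\varphi\in\U_\tau .
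\end{equation}
For $\sigma\in C^1$ we have $g_\tau=\nabla\Jd_\tau(\theta_\tau)$.

Let $\bar x_\tau,\bar p_\tau$ be the piecewise linear interpolants of the nodal values. Let $z_\tau,\zeta_\tau,s_\tau$ be the functions that are constant on each $I_k$, with the values in \eqref{scheme}. For bounded controls, the discrete Gr\"onwall inequality bounds the former in $W^{1,\infty}$ and the latter in $L^\infty$. The estimator in \eqref{rep} becomes
\begin{equation}\label{Eform}
E_k=\tfrac12h_k^2\big(\zeta^k_\tau,W_\tau(t_{k-1/2})\sigma(z^k_\tau)\big),\qquad
E_\tau=\tfrac12\int_Ih_\tau\big(\zeta_\tau,W_\tau\sigma(z_\tau)\big)\,dt .
\end{equation}

The next result moves the whole discretization error inside the activation. No derivative of $\sigma$ is needed for this.

\begin{proposition}\label{p:embed}
For bounded $\theta_\tau\in\U_\tau$, put $u_\tau=u_\tau[\theta_\tau]:=z_\tau-A(\bar x_\tau)\theta_\tau$. Then
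\begin{equation}\label{embed}
\Jd_\tau(\theta_\tau)=\Phi_0(\theta_\tau,u_\tau),\qquad\|u_\tau\|_2\le Ch,\qquad\|u_\tau\|_\infty\le C\sqrt h ,
\end{equation}
and $|\Jd_\tau(\theta_\tau)-\Jc(\theta_\tau)|\le Ch$. If $h\to0$ and $\theta_\tau\to\theta$ in $\U$, then
\begin{equation}\label{uexp}
\big\|u_\tau+\tfrac12h_\tau W\dot x+r_\tau\dot z\big\|_2=o(h),
\end{equation}
where $W,x,z$ belong to $\theta$.
\end{proposition}

\begin{proof}
Since $\dot{\bar x}_\tau=\sigma(z_\tau)$, the function $\bar x_\tau$ solves \eqref{shift} with $\varepsilon=0$ and shift $u_\tau$. On $I_k$ we have $\bar x_\tau=x^{k-1}_\tau+(r_\tau+h_k/2)\sigma(z^k_\tau)$ and $\theta_\tau=\theta_\tau(t_{k-1/2})+r_\tau\dot\theta_\tau$. Therefore
\begin{equation}\label{uform}
u_\tau=-\tfrac12h_kW_\tau\sigma(z^k_\tau)-r_\tau\big[A(x^{k-1}_\tau)\dot\theta_\tau+W_\tau\sigma(z^k_\tau)\big].
\end{equation}
Together with $h_k|\dot\theta_\tau|\le\sqrt{h_k}\,\|\theta_\tau\|$ on $I_k$, this gives \eqref{embed}. The bound on $\Jd_\tau-\Jc$ follows from \eqref{lip}. If $\theta_\tau\to\theta$, then \eqref{lip} and \eqref{embed} show that $\bar x_\tau\to x$ and $z_\tau\to z$ uniformly. The bracket in \eqref{uform} thus tends to $A(x)\dot\theta+W\dot x=\dot z$ in $L^2$, which proves \eqref{uexp}.
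\end{proof}

\begin{proposition}\label{p:conv}
\leavevmode
\begin{enumerate}
\item Global minimizers of $\Jd_\tau$ exist and are bounded independently of the grid. At every local minimizer there are slopes for which $\st_\tau=0$.
\item Let $h\to0$ and $\st_\tau\to0$, and let $(\theta_\tau)$ be bounded. Then every weakly convergent subsequence converges strongly in $\U$. Its limit $\theta^\star$ is stationary, and along it the $\zeta_\tau$ are approximate multipliers for $\theta^\star$.
\end{enumerate}
\end{proposition}

\begin{proof}
The functional $\Jd_\tau$ is continuous and coercive, and its minimizers satisfy $\mathcal R(\theta_\tau)\le\Jd_\tau(0)=\Jc(0)$. At a local minimizer $\theta_\tau$, replace $\sigma$ by $\sigma_\varepsilon$, add $\|\cdot-\theta_\tau\|^2$ to the objective, and minimize over a small closed ball around $\theta_\tau$. The resulting minimizers tend to $\theta_\tau$ as $\varepsilon\to0$. Along a subsequence their slopes converge to elements of $\partial\sigma(z^k_\tau)$. The limit of their first-order conditions is $g_\tau=0$.

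For the second claim, let $\theta_\tau\rightharpoonup\theta^\star$. The convergence is then uniform. By \eqref{lip} and \eqref{embed}, also $\bar x_\tau\to x^\star$ and $z_\tau\to z^\star$ uniformly. Since $\partial\sigma$ is upper semicontinuous, \eqref{scheme} yields the first two lines of \eqref{approx} for $(\zeta_\tau,\bar p_\tau,s_\tau)$. Testing \eqref{dgrad} with $\Pi_\tau\varphi$ yields the third. By Proposition~\ref{p:close}, $\theta^\star$ is stationary. Finally, testing \eqref{dgrad} with $\theta_\tau$ gives
\[
\lambda\|\theta_\tau\|^2=-\int_I(\zeta_\tau,A(x^\star)\theta^\star)\,dt+o(1)\to\lambda\|\theta^\star\|^2,
\]
so the convergence is strong.
\end{proof}

\section{The computable error representation}\label{s:err}

Given $\theta_\tau$ and $\theta^\star$, let $R_\tau$ be defined by \eqref{rep}. We first treat minimizers, under the standing assumption alone. A sequence of grids is called \emph{regular} if the functions $h_\tau/h$ are relatively compact in $L^1(I)$. Uniform grids are regular. By Helly's theorem, so are grids with $\sum_k|h_{k+1}-h_k|\le Ch$.

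\begin{proposition}[Error representation for minimizers]\label{p:main}
Let $h\to0$, $\st_\tau\to0$ and $\theta_\tau\to\theta^\star$ in $\U$. Suppose that, for some $r_0>0$,
\begin{equation}\label{nearmin}
\Jd_\tau(\theta_\tau)\le\inf\big\{\Jd_\tau(\vartheta):\vartheta\in\U_\tau,\ \|\vartheta-\theta^\star\|\le2r_0\big\}+o(h).
\end{equation}
\begin{enumerate}
\item If $\theta^\star$ does not slide, then $R_\tau=o(h)$.
\item If the grids are regular, then
\[
\limsup\frac{|R_\tau|}{h}\le\sup_{p,\tilde p\in\mathcal P(\theta^\star)}\big\|\rho[p]-\rho[\tilde p]\big\|_1 .
\]
In particular, $R_\tau=o(h)$ if $\theta^\star$ satisfies \eqref{cq}.
\end{enumerate}
For global minimizers no convergence has to be assumed. If $\sigma\in C^1$, then
\begin{equation}\label{global}
\min_{\U}\Jc-\min_{\U_\tau}\Jd_\tau=E_\tau+o(h),
\end{equation}
uniformly over all grids and all discrete global minimizers. For general $\sigma$, with slopes chosen so that $\st_\tau=0$, \eqref{global} holds along regular grids if every global minimizer of $\Jc$ satisfies \eqref{cq}.
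\end{proposition}

No rate for $\theta_\tau\to\theta^\star$ is available, so we do not expand in the error. Instead we switch on the shift $u_\tau$ gradually and follow the optimal value. The proof borrows two classical devices: smoothing combined with a localizing penalty \cite{barbu}, and bounds for the increments of a value function in terms of multipliers \cite{gd}.

\begin{proof}
Write $u_\tau=u_\tau[\theta_\tau]$ and $D_\tau:=\Jc(\theta^\star)-\Jd_\tau(\theta_\tau)$. Let $B$ be the closed ball of radius $r_0$ around $\theta^\star$. For $\vartheta\in B$, insert $\Pi_\tau\vartheta$ into \eqref{nearmin} and pass to the limit with Proposition~\ref{p:embed}. This shows that $\theta^\star$ minimizes $\Jc$ on $B$.

\emph{Step 1: a localized value function.} Put $\varepsilon=h^2$, and let the center $c_\tau$ be either $\theta_\tau$ or $\theta^\star$. For $a\in[0,1]$ define
\[
V(a):=\min_{\vartheta\in B}\ \Phi_\varepsilon(\vartheta,au_\tau)+\|\vartheta-c_\tau\|^2 .
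\]
Let $\vartheta_a$ be a minimizer, and let $\xi_a$ be the multiplier in \eqref{der} at $(\vartheta_a,au_\tau)$. By \eqref{lip} and \eqref{embed}, $|\Phi_\varepsilon(\cdot,au_\tau)-\Jc|\le Ch$ on $B$. Comparing $\vartheta_a$ with $\theta^\star$ therefore gives
\[
\|\vartheta_a-c_\tau\|^2\le\|\theta^\star-c_\tau\|^2+Ch .
\]
Hence $\vartheta_a\to\theta^\star$, uniformly in $a$. The associated states $x_a$ and pre-activations converge to $x^\star$ and $z^\star$, uniformly in $a$ and $t$. For small $h$ the point $\vartheta_a$ is interior to $B$, so
\[
\lambda\langle\vartheta_a,\varphi\rangle+\int_I(\xi_a,A(x_a)\varphi)\,dt=-2\langle\vartheta_a-c_\tau,\varphi\rangle\to0\qquad\text{for all }\varphi\in\U .
\]
Since $\sigma'_\varepsilon$ is a local mean of $\sigma'$, the other conditions in \eqref{approx} hold as well. Thus, for any choice $a=a_\tau$, the $\xi_{a_\tau}$ are approximate multipliers for $\theta^\star$.

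By \eqref{lip}, $V$ is Lipschitz. The $C^1$ function $a'\mapsto\Phi_\varepsilon(\vartheta_a,a'u_\tau)+\|\vartheta_a-c_\tau\|^2$ touches $V$ from above at $a$. At every point of differentiability in $(0,1)$ we therefore have
\[
V'(a)=\int_I(\xi_a,u_\tau)\,dt .
\]
Since $V(1)-V(0)=\int_0^1V'$, there are such points $a^+,a^-$ with $V'(a^+)\le V(1)-V(0)\le V'(a^-)$.

\emph{Step 2: upper bound.} Take $c_\tau=\theta_\tau$, which lies in $B$ for small $h$. By \eqref{lip} and \eqref{embed}, we have $V(0)\ge\Jc(\theta^\star)-Ch^2$ and $V(1)\le\Jd_\tau(\theta_\tau)+Ch^2$. With $\xi^+_\tau:=\xi_{a^+}$ this gives
\begin{equation}\label{upper}
D_\tau\le V(0)-V(1)+Ch^2\le-\int_I(\xi^+_\tau,u_\tau)\,dt+Ch^2 .
\end{equation}

\emph{Step 3: lower bound.} Take $c_\tau=\theta^\star$, so that $V(0)\le\Jc(\theta^\star)+Ch^2$. Let $\tilde\theta_\tau:=\Pi_\tau\vartheta_1$. Both $\vartheta_1$ and $\tilde\theta_\tau$ tend to $\theta^\star$ in $\U$. Hence \eqref{interp} yields
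\[
\|\tilde\theta_\tau-\vartheta_1\|_2=o(h),\qquad\mathcal R(\tilde\theta_\tau)\le\mathcal R(\vartheta_1)+o(h).
\]
Applying \eqref{uexp} to both $\tilde\theta_\tau$ and $\theta_\tau$ gives $\|u_\tau[\tilde\theta_\tau]-u_\tau\|_2=o(h)$. By \eqref{nearmin}, \eqref{embed} and \eqref{lip},
\[
\Jd_\tau(\theta_\tau)\le\Phi_0\big(\tilde\theta_\tau,u_\tau[\tilde\theta_\tau]\big)+o(h)\le\Phi_\varepsilon(\vartheta_1,u_\tau)+o(h)\le V(1)+o(h).
\]
With $\xi^-_\tau:=\xi_{a^-}$ we conclude that
\begin{equation}\label{lower}
D_\tau\ge V(0)-V(1)-o(h)\ge-\int_I(\xi^-_\tau,u_\tau)\,dt-o(h).
\end{equation}

\emph{Step 4: passage to the limit.} Choose a subsequence along which $|R_\tau|/h$ tends to its upper limit. Refine it so that Proposition~\ref{p:close} applies to $\xi^+_\tau$, $\xi^-_\tau$ and $\zeta_\tau$, with limiting adjoints $p^+,p^-,p^0\in\mathcal P(\theta^\star)$. For regular grids, arrange also that $h_\tau/h$ converges in $L^1$.

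Let $\xi_\tau$ be any of the three sequences, with limit $(p,\zeta)$. By \eqref{uexp},
\[
-\int_I(\xi_\tau,u_\tau)\,dt=\frac12\int_Ih_\tau(\xi_\tau,W^\star\dot x^\star)\,dt+\int_Ir_\tau(\xi_\tau,\dot z^\star)\,dt+o(h).
\]
The last integral is $o(h)$. Indeed, $(\xi_\tau,\dot z^\star)$ converges in $L^1$, while $|r_\tau|\le h$ and $r_\tau$ has mean zero on each $I_k$. Furthermore,
\begin{equation}\label{pair}
\frac12\int_Ih_\tau(\xi_\tau,W^\star\dot x^\star)\,dt=\int_Ih_\tau\,\rho[p]\,dt+o(h).
\end{equation}
In case 1 this holds because $\xi_\tau\to\zeta$ in $L^1$. In case 2 it holds because $h_\tau/h$ converges in $L^1$ and $\xi_\tau\to\zeta$ weakly$^*$. Combining \eqref{Eform} with \eqref{pair} for $\xi_\tau=\zeta_\tau$, we also get $E_\tau=\int_Ih_\tau\rho[p^0]\,dt+o(h)$. Now \eqref{upper} and \eqref{lower} become
\[
\int_Ih_\tau\big(\rho[p^-]-\rho[p^0]\big)\,dt-o(h)\le R_\tau\le\int_Ih_\tau\big(\rho[p^+]-\rho[p^0]\big)\,dt+o(h).
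\]
Claims 1 and 2 follow from this and Proposition~\ref{p:cq}.

\emph{Step 5: global minimizers.} Suppose that \eqref{global} fails. Then there is a sequence of grids with $h\to0$, and of discrete global minimizers, along which the defect is at least $ch$ in modulus. By Proposition~\ref{p:conv}, a subsequence converges to some $\theta^\star$. Condition \eqref{nearmin} holds for every $r_0$, so $\theta^\star$ is a global minimizer of $\Jc$. This contradicts claim 1 or claim 2, respectively.
\end{proof}

Training usually returns an approximate stationary point that is not known to be a minimizer. To cover this case we need more regularity, and we begin with a consistency estimate.

\begin{proposition}\label{p:cons}
Suppose that $\sigma\in C^1$ and that $\sigma'$ and $l'$ are locally Lipschitz. For all grids and all $\theta_\tau\in\U_\tau$ with $\|\theta_\tau\|\le M$,
\begin{equation}\label{cons}
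\big|\Jc(\theta_\tau)-\Jd_\tau(\theta_\tau)-E_\tau\big|\le Ch^2,\qquad\|\nabla\Jc(\theta_\tau)-g_\tau\|\le Ch .
\end{equation}
\end{proposition}

\begin{proof}
For $a\in[0,1]$, let $x_a,z_a,p_a,\xi_a$ be the state, pre-activation, adjoint and multiplier at $(\theta_\tau,au_\tau)$ with $\varepsilon=0$. By \eqref{lip}, $\|x_a-\bar x_\tau\|_\infty\le Ch$. Next,
\begin{align*}
z_a-z_\tau&=W_\tau(x_a-\bar x_\tau)+(a-1)u_\tau,\\
|\xi_a-\zeta_\tau|&\le C\big(|z_a-z_\tau|+|p_a-\bar p_\tau|+h\big),\\
|\dot p_a-\dot{\bar p}_\tau|&\le C\big(|\xi_a-\zeta_\tau|+h|\dot\theta_\tau|\big).
\end{align*}
Since $|p_a(T)-\bar p_\tau(T)|\le Ch$, Gr\"onwall's inequality gives $\|p_a-\bar p_\tau\|_\infty\le Ch$, and so
\begin{equation}\label{close}
\|z_a-z_\tau\|_2+\|\xi_a-\zeta_\tau\|_2\le Ch .
\end{equation}
From \eqref{der}, \eqref{embed} and \eqref{close} we obtain
\[
\Jc(\theta_\tau)-\Jd_\tau(\theta_\tau)=-\int_0^1\!\!\int_I(\xi_a,u_\tau)\,dt\,da=-\int_I(\zeta_\tau,u_\tau)\,dt+O(h^2).
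\]
By \eqref{uform},
\[
-\int_I(\zeta_\tau,u_\tau)\,dt=E_\tau+\frac1{12}\int_Ih_\tau^2\big(\zeta_\tau,\dot W_\tau\sigma(z_\tau)\big)\,dt=E_\tau+O(h^2).
\]
This proves the first estimate.

For the second, split $\varphi\in\U$ as $\Pi_\tau\varphi+\psi$. Comparing \eqref{der} with \eqref{dgrad} and using \eqref{close} for $a=0$, we get $|\langle\nabla\Jc(\theta_\tau)-g_\tau,\Pi_\tau\varphi\rangle|\le Ch\|\varphi\|$. The remaining part is
\[
\langle\nabla\Jc(\theta_\tau)-g_\tau,\psi\rangle=\int_I(\lambda\theta_\tau-g_\tau,\psi)+(\xi_0,A(x_0)\psi)\,dt .
\]
As $g_\tau$ is bounded, its modulus is at most $C\|\psi\|_2\le Ch\|\varphi\|$.
\end{proof}

We shall use the \L ojasiewicz--Simon inequality in the following form \cite[Theorem 1]{fm}. Let $\mathcal E$ be real analytic on a Hilbert space, and let $\vartheta$ be a critical point at which the Hessian is Fredholm of index zero. Then there are $C>0$ and $\gamma\in(0,1]$ such that
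\begin{equation}\label{ls}
|\mathcal E(\theta)-\mathcal E(\vartheta)|\le C\|\nabla\mathcal E(\theta)\|^{1+\gamma}\qquad\text{for all $\theta$ in a ball around $\vartheta$.}
\end{equation}

\begin{proposition}[Error representation for approximate stationary points]\label{p:rate}
Fix $M>0$ and consider arbitrary grids and controls $\theta_\tau\in\U_\tau$ with $\|\theta_\tau\|\le M$.
\begin{enumerate}
\item Suppose that $\sigma$ and $l$ are real analytic. Then $\Jc$ takes finitely many values on each bounded set of stationary controls. There are $C,\delta_0>0$ and $\gamma\in(0,1]$ such that
\[
|R_\tau|\le C(h+\st_\tau)^{1+\gamma}
\]
whenever $h+\st_\tau\le\delta_0$ and $\theta^\star$ is a stationary control nearest to $\theta_\tau$.
\item Suppose that $\sigma$ and $l$ are $C^2$ with locally Lipschitz second derivatives. Let $\kappa_\tau$ be the minimum of $\lambda$ and the moduli of the eigenvalues of $\nabla^2\Jd_\tau(\theta_\tau)$. There are $C_0,C>0$ such that, whenever $\kappa_\tau^2\ge C_0(h+\st_\tau)$, some stationary control $\theta^\star$ satisfies
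\[
\|\theta^\star-\theta_\tau\|\le C\,\frac{h+\st_\tau}{\kappa_\tau},\qquad|R_\tau|\le C\,\frac{(h+\st_\tau)^2}{\kappa_\tau}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{cons},
\begin{equation}\label{red}
R_\tau=\Jc(\theta^\star)-\Jc(\theta_\tau)+O(h^2),\qquad\beta:=\|\nabla\Jc(\theta_\tau)\|\le\st_\tau+Ch .
\end{equation}
Differentiating the state equation twice and applying Gr\"onwall's inequality shows that
\begin{equation}\label{hess}
\big|\langle(\nabla^2\Jc(\theta)-\lambda)\varphi,\psi\rangle\big|\le C\|\varphi\|_2\|\psi\|_2
\end{equation}
for bounded $\theta$. Thus the Hessian is a compact perturbation of $\lambda$ times the identity, and so it is Fredholm of index zero.

In the first case, the map $(x,\theta)\mapsto x-x_{\rm in}-\int_0^{\,\cdot}\sigma(A(x)\theta)\,dt$ is analytic from $C([0,T])\times\U$ to $C([0,T])$. Its derivative in $x$ is an invertible Volterra operator. By the analytic implicit function theorem, $\Jc$ is analytic, so \eqref{ls} holds at every stationary control.

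Stationary controls satisfy $\lambda(\ddot\theta-\theta)=A(x)^\top\zeta$. Closed bounded sets of them are therefore bounded in $H^2$ and compact in $\U$. In particular, nearest stationary controls exist. Let $\Sigma$ be the set of stationary controls of norm at most $M+1$. Cover $\Sigma$ by finitely many open balls on which \eqref{ls} holds, and let $\gamma$ be the smallest of their exponents. By \eqref{ls}, all stationary controls in one ball have the same value. Hence $\Jc(\Sigma)$ is finite.

Choose $\delta_1\in(0,1)$ such that each ball of radius $\delta_1$ centered in $\Sigma$ lies in a member of the cover. By Proposition~\ref{p:conv} and a contradiction argument, $\operatorname{dist}(\theta_\tau,\Sigma)<\delta_1$ once $h+\st_\tau$ is small. Then $\theta^\star\in\Sigma$, and $\theta_\tau$ and $\theta^\star$ lie in a common member of the cover. Thus $|\Jc(\theta^\star)-\Jc(\theta_\tau)|\le C\beta^{1+\gamma}$, and \eqref{red} proves the first claim.

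In the second case, differentiate the continuous and discrete state equations twice. The Gr\"onwall inequalities show that $\nabla^2\Jc$ and $\nabla^2\Jd_\tau$ are Lipschitz on bounded sets, uniformly in the grid. Let $H$ and $H_\tau$ be their values at $\theta_\tau$. For a unit vector $\varphi\in\U_\tau$, apply the gradient estimate in \eqref{cons} at $\theta_\tau$ and at $\theta_\tau+\sqrt h\,\varphi$. Taylor's formula then gives $\|(H-H_\tau)\varphi\|\le C\sqrt h$.

For a unit vector $\varphi\perp\U_\tau$ we have $\|\Pi_\tau\varphi\|^2=-\int_I(\varphi-\Pi_\tau\varphi,\Pi_\tau\varphi)\,dt$. By \eqref{interp} this implies $\|\varphi\|_2\le2h$, and \eqref{hess} gives $\|(H-\lambda)\varphi\|\le Ch$. So $H$ differs from $H_\tau\oplus\lambda$ by at most $C\sqrt h$ in norm. For large $C_0$ it follows that $\|H^{-1}\|\le2/\kappa_\tau$.

Consider the map $\theta\mapsto\theta-H^{-1}\nabla\Jc(\theta)$ on the closed ball of radius $4\beta/\kappa_\tau$ around $\theta_\tau$, as in the Newton--Kantorovich theorem. For large $C_0$ the radius is at most $1$, and the map has Lipschitz constant at most $C\beta/\kappa_\tau^2\le1/2$. It moves the center by at most $2\beta/\kappa_\tau$. It therefore has a fixed point $\theta^\star$ in the ball, and $\theta^\star$ is stationary. The trapezoidal rule along the segment from $\theta_\tau$ to $\theta^\star$ yields
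\[
|\Jc(\theta^\star)-\Jc(\theta_\tau)|\le\tfrac12\beta\|\theta^\star-\theta_\tau\|+C\|\theta^\star-\theta_\tau\|^3\le C\beta^2/\kappa_\tau .
\]
Since $\kappa_\tau\le\lambda$, the second claim follows from \eqref{red}.
\end{proof}

\begin{remark}
Whenever $R_\tau=o(h)$ and $|E_\tau|\ge ch$, the effectivity of $E_\tau$ tends to one. The results also justify the reconstruction-based indicator $\eta^{\rm rec}$ of \cite[Section 7]{hhk}, which is half the sum of the moduli of three residuals per interval. If the control is frozen at $t_{k-1/2}$, its state and adjoint residuals both equal $-E_k$. Under the assumptions of Proposition~\ref{p:cons}, freezing changes them by at most $Ch_k^2|\theta_\tau(t_k)-\theta_\tau(t_{k-1})|$. Hence $\sum_k|E_k|\le\eta^{\rm rec}+Ch^2$, and
\[
|\Jc(\theta^\star)-\Jd_\tau(\theta_\tau)|\le\eta^{\rm rec}+|R_\tau|+Ch^2 .
\]
\end{remark}

\section{Layerwise adaptive algorithm}\label{s:alg}

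We use the adaptive loop of \cite{hhk} with the indicators $E_k$ and a tolerance tied to the depth. As in \cite{mstz,klsst}, the density is kept away from zero. The index $\ell$ replaces $\tau$ on the $\ell$-th grid, which has $K_\ell$ intervals.

\begin{algorithm}[Adaptive layer insertion]\label{alg}
Choose an initial grid, a control $\theta_{-1}$ on it, and parameters $\delta>0$, $c_{\rm stat}>0$ and $J_{\max}\ge\Jc(0)$. For $\ell=0,1,\dots$, perform the following steps.
\begin{enumerate}
\item \textsc{Optimize.} Find $\theta_\ell$ with $\Jd_\ell(\theta_\ell)\le\min\{\Jd_\ell(\theta_{\ell-1}),J_{\max}\}$ and $\st_\ell\le c_{\rm stat}/K_\ell$.
\item \textsc{Estimate.} Compute $\eta_k:=|E_k|+\delta h_k^2$ for each interval.
\item \textsc{Mark.} Select a nonempty set of intervals such that no unmarked indicator exceeds a marked one.
\item \textsc{Refine.} Bisect the marked intervals.
\end{enumerate}
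\end{algorithm}

The first step is always feasible, since a discrete global minimizer qualifies, but it does not require one. The third step includes maximum marking and D\"orfler marking by sorting. Below, $E^{(\ell)}$ is the estimator $E_\tau$ on level $\ell$. For $\sigma\in C^1$, a stationary control has a unique, continuous density, which we denote by $\rho$.

\begin{proposition}\label{p:alg}
Suppose that $\sigma$ and $l$ are real analytic.
\begin{enumerate}
\item The values $\Jd_\ell(\theta_\ell)$ converge to a limit $J_\infty$. The sequence $(\theta_\ell)$ is relatively compact, and all its accumulation points are stationary with value $J_\infty$. For some $\gamma>0$,
\[
J_\infty-\Jd_\ell(\theta_\ell)=E^{(\ell)}+O(K_\ell^{-1-\gamma}),\qquad E^{(\ell)}=O(K_\ell^{-1}).
\]
\item Suppose that one interval is marked per level and that all accumulation points have the same $|\rho|$, as is the case when $(\theta_\ell)$ converges. Then
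\[
\limsup_{\ell\to\infty}K_\ell\,\big|J_\infty-\Jd_\ell(\theta_\ell)\big|\le\frac98\Big(\int_I\sqrt{|\rho|+\delta}\,dt\Big)^2 .
\]
\item Conversely, take any grids and controls with $K\to\infty$, $h+\st_\tau=O(1/K)$ and $\theta_\tau\to\theta^\star$. If the density of $\theta^\star$ does not change sign, then
\[
\liminf K\,\big|\Jc(\theta^\star)-\Jd_\tau(\theta_\tau)\big|\ge\Big(\int_I\sqrt{|\rho|}\,dt\Big)^2 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The controls are bounded, since $\mathcal R(\theta_\ell)\le J_{\max}$. By \eqref{Eform}, $\delta h_k^2\le\eta_k\le Ch_k^2$. Hence there is $\Lambda\ge1$ such that an unmarked interval is at most $\Lambda$ times as long as any marked one.

Let $\underline h$ be the shortest length and $h'$ the shortest marked length. If $h'/2\ge\underline h$, refinement does not increase $h/\underline h$. Otherwise the new shortest length is $h'/2$, and the new longest length is at most $\max\{h/2,\Lambda h'\}$. The new ratio is then at most $\max\{h/\underline h,2\Lambda\}$. So the ratio stays bounded. It follows that $h\le C/K_\ell$ and $E^{(\ell)}=O(1/K_\ell)$.

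By Proposition~\ref{p:conv}, $(\theta_\ell)$ is relatively compact and its accumulation points are stationary. By Propositions~\ref{p:embed} and~\ref{p:rate}, the values $\Jd_\ell(\theta_\ell)$ have finitely many accumulation points. Moreover,
\[
\Jd_{\ell+1}(\theta_{\ell+1})\le\Jd_{\ell+1}(\theta_\ell)\le\Jd_\ell(\theta_\ell)+C/K_\ell .
\]
A bounded sequence whose upward steps tend to zero accumulates at every point between its lower and upper limits. These limits therefore coincide. For large $\ell$, a stationary control nearest to $\theta_\ell$ has value $J_\infty$, because only finitely many values are possible. Proposition~\ref{p:rate} now gives the first claim.

For the second claim, put $f:=\sqrt{|\rho|+\delta}$ and $\mu_k:=\int_{I_k}f\,dt$. Along any convergent subsequence of controls, $z_\tau$ and $\bar p_\tau$ converge uniformly by Propositions~\ref{p:close} and~\ref{p:conv}, and hence so does $\zeta_\tau$. By \eqref{Eform} and the assumption on $|\rho|$, we get $\eta_k=(1+o(1))\mu_k^2$ along the whole sequence, uniformly in $k$.

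Let $a_\ell:=\max_k\mu_k$, which is nonincreasing in $\ell$. The interval marked on level $\ell'$ has mass at least $(1-o(1))a_{\ell'}$. Since $f$ is positive and continuous, each of its halves has mass at least $(\frac12-o(1))a_{\ell'}$. Since $h\to0$, the levels on which the current intervals were created tend to infinity with $\ell$, uniformly. Consequently $\omega_\ell a_\ell\le\mu_k\le a_\ell$ for all $k$, with numbers $\omega_\ell\to\frac12$.

As in the proof of Kantorovich's inequality, we sum $(a_\ell-\mu_k)(\mu_k-\omega_\ell a_\ell)\ge0$ over $k$. With $\mu:=\int_If\,dt$, this gives
\[
K_\ell\sum_k\mu_k^2\le(1+\omega_\ell)\mu\,K_\ell a_\ell-\omega_\ell(K_\ell a_\ell)^2\le\frac{(1+\omega_\ell)^2}{4\omega_\ell}\,\mu^2\to\frac98\,\mu^2 .
\]
Since $|E^{(\ell)}|\le\sum_k\eta_k$, the second claim follows from the first.

In the third claim, the nearest stationary controls eventually have the value $\Jc(\theta^\star)$. By Proposition~\ref{p:rate} and \eqref{Eform}, the modulus of the error equals $\int_Ih_\tau|\rho|\,dt+o(1/K)$. Finally, $\int_Ih_\tau^{-1}dt=K$, so the Cauchy--Schwarz inequality gives $(\int_I\sqrt{|\rho|}\,dt)^2\le K\int_Ih_\tau|\rho|\,dt$.
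\end{proof}

\begin{remark}
The benchmark $(\int_I\sqrt{|\rho|}\,dt)^2$ is known from \cite{mstz,klsst}, and the corresponding quantity for uniform grids is $T\int_I|\rho|\,dt$. For a nonzero density of one sign, claims 2 and 3 show that maximum marking loses a factor of at most $9/8$ as $\delta\to0$. It suffices to train each network to a gradient norm of order $1/K$.
\end{remark}

\section{An example with a large remainder}\label{s:ex}

We now show that $o(h)$ in Proposition~\ref{p:main} cannot be replaced by any fixed higher power of $h$. Likewise, the exponent in the first part of Proposition~\ref{p:rate} has to depend on the data.

\begin{proposition}\label{p:ex}
Let $d=m=1$, $T=\lambda=1$, $x_{\rm in}=1$ and $\sigma=\tanh$. For each integer $q\ge2$ there is a polynomial loss $l\ge0$ such that $\Jc$ has a unique global minimizer $\theta^\star$, and the discrete global minimizers on fine uniform grids satisfy
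\[
R_\tau\le-c\,h^{1+\gamma},\qquad\gamma=\frac1{2q-1}.
\]
\end{proposition}

\begin{proof}
The endpoint map $X(\theta):=x(1)$ is analytic and satisfies $|X-1|\le1$. Its gradient at $0$ is the constant function $(1,1)$. For small $|a|$, the functional $\mathcal R-aX$ has Hessian at least $\frac12$ on the unit ball, and outside this ball it exceeds its value at $0$. It therefore has a unique global minimizer. This minimizer solves $\theta=a\nabla X(\theta)$, is analytic in $a$, and equals $a(1,1)+O(a^2)$.

Its endpoint is $y=1+2a+O(a^2)$. We use $y$, near $1$, as the parameter, and write $\theta^y$ and $a(y)$. The function $G(y):=\mathcal R(\theta^y)$ satisfies $G'=a$. If $X(\theta)=y$, then $\mathcal R(\theta)\ge G(y)$, with equality only for $\theta=\theta^y$. If also $\|\theta\|\le1$, then $\mathcal R(\theta)\ge G(y)+\frac14\|\theta-\theta^y\|^2$.

Fix $y_0\ne1$ close to $1$, and let $Q$ be the Taylor polynomial of $G$ at $y_0$ of degree $2q-1$. Define
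\[
l(y):=c_0-Q(y)+L(y-y_0)^{2q}.
\]
Choose $L$ so large that $l+G-c_0\ge(y-y_0)^{2q}$ on a fixed small interval around $y_0$, and $l-c_0\ge(y-y_0)^{2q}$ outside it. Then choose $c_0$ so that $l\ge0$. The unique global minimizer of $\Jc$ is $\theta^\star=\theta^{y_0}$, with value $c_0$. For $y$ near $y_0$ and $\theta$ near $\theta^\star$,
\begin{equation}\label{growth}
\begin{aligned}
\Jc(\theta^y)-c_0&\le C(y-y_0)^{2q},\\
\Jc(\theta)-c_0&\ge(X(\theta)-y_0)^{2q}+\tfrac14\|\theta-\theta^{X(\theta)}\|^2\ge c\,\|\theta-\theta^\star\|^{2q}.
\end{aligned}
\end{equation}

Put $e(\theta):=\frac12\int_I\zeta W\sigma(z)\,dt$, with $\zeta$ from Proposition~\ref{p:stab} for $u=0$ and $\varepsilon=0$. This functional is Lipschitz on bounded sets. On uniform grids, \eqref{Eform}, \eqref{cons} and \eqref{close} give
\begin{equation}\label{expand}
\Jd_\tau=\Jc-h\,e+O(h^2)\qquad\text{on bounded subsets of }\U_\tau .
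\end{equation}
The adjoint is linear in its terminal value. Hence $e(\theta^y)=l'(y)\psi(y)$, where $\psi$ is analytic and independent of $l$. From $W=a+O(a^2)$ and $z=2a+O(a^2)$ we get $\psi=a^2+O(a^3)$. Since $l'=-a+O(|y-y_0|^3)$, the derivative of $e(\theta^y)$ at $y_0$ equals $-(a\psi)'(y_0)$. It is nonzero, because $a\psi=a^3+O(a^4)$ and $y_0\ne1$ is close to $1$.

The controls $\theta^y$ are bounded in $H^2$, as they solve $\theta=a\nabla X(\theta)$. By \eqref{interp} and \eqref{lip}, we have $\Jc(\Pi_\tau\theta^y)\le\Jc(\theta^y)+Ch^2$ and $\|\Pi_\tau\theta^y-\theta^y\|\le Ch$. Take $y=y_0\pm c_1h^\gamma$, with $c_1>0$ small and the sign that increases $e$. Since $2q\gamma=1+\gamma<2$, \eqref{growth} and \eqref{expand} yield
\[
\min\Jd_\tau\le c_0-h\,e(\theta^\star)-c\,h^{1+\gamma}.
\]
On the other hand, \eqref{expand} at a discrete minimizer $\theta_\tau$ gives
\[
\min\Jd_\tau\ge c_0-h\,e(\theta^\star)-Ch\|\theta_\tau-\theta^\star\|-Ch^2 .
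\]
Therefore $\|\theta_\tau-\theta^\star\|\ge ch^\gamma$. By uniqueness and Step 5 of the proof of Proposition~\ref{p:main}, $\theta_\tau\to\theta^\star$. Finally, \eqref{cons} and \eqref{growth} give
\[
R_\tau=c_0-\Jc(\theta_\tau)+O(h^2)\le-c\,h^{2q\gamma}+Ch^2,
\]
which is the assertion.
\end{proof}

\section{Conclusion and outlook}

The increments of the forward and backward passes determine the gap between a trained residual network and its neural ODE, up to a remainder of higher order than $h$. For minimizers, one continuous derivative of the activation suffices, and kinks are admissible under a constraint qualification. For analytic data, approximate stationarity suffices, and the representation leads to a convergent layer insertion method.

Three questions remain open. (i) In the presence of sliding, we have not shown that grid regularity and uniqueness of the error density are necessary for $R_\tau=o(h)$. (ii) For activations with kinks, our argument does not cover stationary points that fail \eqref{nearmin}. (iii) The leading term is computable, but we have not made the constants in the remainder bounds explicit. Those in the second part of Proposition~\ref{p:rate} come from Gr\"onwall estimates alone, which makes that result the natural starting point for guaranteed enclosures.

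\end{document}
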